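\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsfonts}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\sign}{\mathop{\bf sign}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rc}{\mathcal{R}}

\title{Exact Convex Relaxations for Seriation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Seriation orders variables along a chain using their pairwise similarities. Fogel, Jenatton, Bach and d'Aspremont showed that it is equivalent to the 2-SUM problem on a subclass of strictly monotone similarity matrices, and proposed convex relaxations which need not be tight even without noise. We prove a sum of squares identity for the 2-SUM objective which extends the equivalence to all Robinsonian matrices. It also shows that two convex relaxations, a quadratic program and a standard semidefinite program, are exact on all of them. We then extend both the equivalence and the exactness of the semidefinite program to noisy data. Within a constant relative distance of a Robinson matrix with regular slopes, they hold as soon as the true order beats its $n-1$ adjacent transpositions by a margin. Under Gaussian noise this gives a sharp threshold: the relaxation returns the true order up to the noise level at which that order stops solving 2-SUM.
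\end{abstract}

\maketitle

\section{Introduction}

We study {\em seriation}, where $n$ variables lie on a hidden chain, nearby variables are more similar than distant ones, and the chain must be recovered from a shuffled similarity matrix $A$. Our subject is the link between this problem and the 2-SUM problem
\begin{equation}\label{eq:2sum}
\begin{array}{ll}
\mbox{minimize} & f_A(\pi)\triangleq\sum_{i<j} A_{ij}(\pi(i)-\pi(j))^2\\
\mbox{subject to} & \pi \in \mathcal{P},
\end{array}
\end{equation}
over the set $\mathcal P$ of permutations. We ask when the two problems have the same solutions, and when a convex relaxation finds them exactly.

Seriation goes back to the dating of archeological deposits \citep{Robi51}. A matrix whose entries decrease away from the diagonal is called an R-matrix, and a shuffled R-matrix is called pre-R, or Robinsonian. Pre-R matrices can be reordered by spectral \citep{Atki98} or combinatorial \citep{Prea14} methods, while 2-SUM is NP-hard in general \citep{Geor97}. The two problems were connected by \citet[Prop.\,2.11 and 2.12]{Foge13}, for matrices of the form $A_{ij}=\sum_k\min\{C_{ik},C_{jk}\}$ where the columns of $C$ are unimodal after reordering. They showed that solutions of seriation then solve 2-SUM, and that the converse holds if the rows of $A$ are strictly unimodal after reordering. \citet{Laur15} extended the first implication to all pre-R matrices and all nondecreasing functions of $|\pi(i)-\pi(j)|$, and further solvable quadratic assignment problems were found by \citet{Cela18}. These results require exact structure, and they do not show that any relaxation is tight.

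Convex relaxations of~\eqref{eq:2sum} have been written over doubly stochastic matrices \citep{Foge13} and over the permutahedron \citep{Lim14}. They can include prior information on the order, but they are not exact. When $A$ is the adjacency matrix of a path, for example, the unregularized doubly stochastic relaxation has value at most $1/2$ even with its symmetry breaking constraint, against an optimum of $n-1$. Exactness conditions for semidefinite relaxations of general assignment problems are studied by \citet{Chen24}. In statistics, \citet{Issa24} gave a polynomial time estimator with minimax optimal error for noisy bi-Lipschitz R-matrices, which does not go through 2-SUM. To our knowledge, no relaxation of 2-SUM was known to be exact on all pre-R matrices, and the noise level at which the equivalence with seriation breaks down had not been determined.

We strengthen the theorem of \citet{Foge13} in three ways. First, writing $x^\pi_{ij}=\sign(\pi(j)-\pi(i))$, we show that every symmetric matrix $A$ satisfies an identity
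\[
f_A(\pi)=c(A)+q_A(x^\pi),
\]
where the constant $c(A)$ and the {\em convex} quadratic form $q_A$ are explicit and can be computed from the shuffled matrix. The form vanishes at $x^\pi$ exactly when $\pi$ solves seriation. Seriation and 2-SUM thus have the same solutions on every pre-R matrix, with no factorization or strictness assumption (Theorem~\ref{th:equiv}).

Second, the identity makes two convex relaxations exact on all pre-R matrices (Theorem~\ref{th:exact}). One is a quadratic program (QP) in $n(n-1)/2$ variables, which remains exact under any consistent set of prior constraints ``$i$ comes before $j$''. The other is the semidefinite program (SDP) on the feasible set introduced for facility layout by \citet{Anjo05}.

Third, we leave the class of pre-R matrices. Consider an R-matrix whose slopes are bounded above, and bounded below in a band of width proportional to $n$, and perturb each entry by up to a small constant fraction of the range of the matrix. If every adjacent transposition increases the objective by a margin, then the true order is globally optimal and gives the unique solution of the SDP (Theorem~\ref{th:local}). The Robinson inequalities are thus replaced by $n-1$ inequalities which, up to the margin, are necessary. For Gaussian noise we deduce a sharp threshold, computed matrix by matrix, which is the same for 2-SUM and for its relaxation (Theorem~\ref{th:gauss}). Its order of magnitude agrees with the exact recovery guarantee of \citet{Issa24}, so we claim no new statistical rate. What is new is the exact constant, and the fact that 2-SUM itself is solved in polynomial time up to that point.

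Several ingredients have earlier sources. For the linear cost $|\pi(i)-\pi(j)|$, writing the objective as a sum over triples is a known device \citep[see][]{Hahs17}, and a lower bound which is tight on unit interval graphs appears in \citep{Quil18}. Convexifying a binary quadratic objective using its constraints goes back to \citet{Hamm70}. Our description of the kernel of $q_A$ adapts the implication classes and the triangle lemma of \citet{Gall67} to a forcing relation used by \citet{Laur17}, and parallels the PQ-tree description of compatible orders \citep[see][]{Carm23}. Semidefinite programs that stay tight until a local move improves the planted solution are familiar from community detection \citep{Haje16,Band18}, as is their robustness to helpful modifications of the data \citep{Feig01}.

Section~\ref{s:sos} proves the identity and the equivalence. Section~\ref{s:relax} shows that the two relaxations are exact. Section~\ref{s:noise} treats noisy matrices, using two estimates proved in the Appendix.

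\subsection*{Notation.}
Throughout, $n\geq3$ and $\symm_n$ is the set of symmetric matrices of size $n$. Diagonal entries of similarity matrices play no role. For $\pi\in\mathcal P$, $\pi(i)$ is the position of variable $i$, and $\id$ is the identity. We let $g_i=i-(n+1)/2$, write $\ones$ for the all ones vector and $L_A=\diag(A\ones)-A$ for the Laplacian, so that $z^TL_Az=\sum_{i<j}A_{ij}(z_i-z_j)^2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $t_+=\max\{t,0\}$.

\section{Seriation, 2-SUM \& sums of squares}\label{s:sos}

In this section we write the objective of~\eqref{eq:2sum} as a constant plus a sum of squares. We do this first for graphs, then for general matrices by integrating over level sets. The identity is proved for vector valued variables, so that it also applies to the semidefinite relaxation.

\subsection{R-matrices \& precedence variables}

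\begin{definition}{\bf (R-orderings)}\label{def:r}
A permutation $\pi$ is an R-ordering of $A\in\symm_n$ iff $A_{ij}\leq\min\{A_{il},A_{jl}\}$ whenever $\pi(i)<\pi(l)<\pi(j)$. The matrix $A$ is pre-R iff it has an R-ordering, and is an R-matrix iff $\id$ is an R-ordering.
\end{definition}

Solving seriation means finding an R-ordering. We encode orders by pairwise comparisons, as in \citep{Anjo05}.

\begin{definition}{\bf (Configurations)}
A configuration is a family $x=(x_{ij})_{i\neq j}$ of unit vectors in a Euclidean space such that $x_{ji}=-x_{ij}$ and $\|x_{ij}+x_{jk}+x_{ki}\|=1$ for all distinct $i,j,k$.
\end{definition}

Configurations in dimension one are tournaments with no directed triangle, hence are exactly the families $x^\pi$ with $\pi\in\mathcal P$. For any antisymmetric family $x$, we set
\[
p_i=\frac12\sum_{k\neq i}x_{ki},\qquad u^k_{ij}=\frac{x_{ik}+x_{kj}}{2},\qquad F_A(x)=\sum_{i<j}A_{ij}\|p_i-p_j\|^2 .
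\]
When $x=x^\pi$ we have $p_i=\pi(i)-(n+1)/2$, so $F_A(x^\pi)=f_A(\pi)$, and $|u^k_{ij}|$ is one if $k$ lies between $i$ and $j$ and zero otherwise. In general,
\begin{equation}\label{eq:p}
p_j-p_i=x_{ij}+\sum_{k\neq i,j}u^k_{ij}
\qquad\mbox{and}\qquad
\sum_i v_ip_i=\frac12\sum_{i<j}(v_j-v_i)x_{ij},\quad v\in\reals^n.
\end{equation}
The next lemma collects the relations satisfied by three or four variables.

\begin{lemma}\label{lem:rel}
Let $x$ be a configuration and $i,j,k,l$ distinct indices. Write $\sum_{\mathrm{cyc}}$ for the sum over cyclic shifts of $(i,j,k)$. Then
\begin{enumerate}
\item[(a)] $\langle x_{ij},u^k_{ij}\rangle=\|u^k_{ij}\|^2$,
\item[(b)] $\sum_{\mathrm{cyc}}\|u^k_{ij}\|^2=1$,
\item[(c)] $2\sum_{\mathrm{cyc}}\langle u^k_{ij},u^l_{ij}\rangle=\sum_{\mathrm{cyc}}\|u^l_{ij}\|^2$,
\item[(d)] the six numbers $\langle u^k_{ij},u^l_{ij}\rangle$ obtained by choosing the pair $\{i,j\}$ in a set of four indices sum to one.
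\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=x_{ij}+x_{jk}+x_{ki}$, so that $2u^k_{ij}=x_{ij}-w$, and likewise after a cyclic shift. Expanding $\|x_{ij}-2u^k_{ij}\|^2=1$ gives (a), and $\sum_{\mathrm{cyc}}\|x_{ij}-w\|^2=6-2\|w\|^2=4$ gives (b). Since $2u^l_{ij}=x_{il}-x_{jl}$, we have $\sum_{\mathrm{cyc}}u^l_{ij}=0$. The left hand side of (c) is thus $\sum_{\mathrm{cyc}}\langle x_{ij},u^l_{ij}\rangle$, and (c) follows from (a). Finally, sum (c) over the four choices of $l$. On the left we get four times the sum in (d), and on the right we get four, by (b).
\end{proof}

\subsection{2-SUM on graphs}
Let $G$ be a graph on $\{1,\ldots,n\}$, identified with its edge set and with its adjacency matrix. For an edge $ij$, call $N_{ij}$ the set of common neighbors of $i$ and $j$, and $O_{ij}$ the set of vertices outside $N_{ij}\cup\{i,j\}$. We define
\begin{equation}\label{eq:qG}
q_G(x)=\sum_{ij\in G}\Bigg(\Big\|\sum_{l\in O_{ij}}u^l_{ij}\Big\|^2+(2+|N_{ij}|)\sum_{l\in O_{ij}}\|u^l_{ij}\|^2+\sum_{\substack{\{k,l\}\subset N_{ij}\\ kl\notin G}}\|u^k_{ij}-u^l_{ij}\|^2\Bigg).
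\end{equation}
This is a convex quadratic form in $x$, which is identically zero if $G$ is empty or complete.

\begin{proposition}\label{prop:graph}
Let $n_r$ be the number of cliques with $r$ vertices in $G$. Every configuration $x$ satisfies
\[
F_G(x)=n_2+3n_3+2n_4+q_G(x).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:p} and Lemma~\ref{lem:rel}(a),
\[
F_G(x)=\sum_{ij\in G}\Big(1+3\sum_{k}\|u^k_{ij}\|^2+2\sum_{k<l}\langle u^k_{ij},u^l_{ij}\rangle\Big),
\]
where $k,l\notin\{i,j\}$. The constants add up to $n_2$. The terms $3\|u^k_{ij}\|^2$ with $k\in N_{ij}$ add up to $3n_3$, by Lemma~\ref{lem:rel}(b). For each edge, the terms whose upper indices all lie in $O_{ij}$ add up to
\[
\Big\|\sum_{l\in O_{ij}}u^l_{ij}\Big\|^2+2\sum_{l\in O_{ij}}\|u^l_{ij}\|^2 .
\]
We are left with the terms $2\langle u^k_{ij},u^l_{ij}\rangle$ such that $ij$ belongs to a triangle of $G$ inside $S=\{i,j,k,l\}$, and we group them according to $S$. If $S$ is a clique they add up to two, by Lemma~\ref{lem:rel}(d). Otherwise, we apply Lemma~\ref{lem:rel}(c) to each triangle inside $S$. An edge $ij$ lying in a single such triangle, say with $k\in N_{ij}$ and $l\in O_{ij}$, then contributes $\|u^l_{ij}\|^2$. An edge $ij$ lying in two of them has $k,l\in N_{ij}$ and $kl\notin G$. Its term has been counted twice and must be subtracted once, so it contributes
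\[
\|u^k_{ij}\|^2+\|u^l_{ij}\|^2-2\langle u^k_{ij},u^l_{ij}\rangle=\|u^k_{ij}-u^l_{ij}\|^2 .
\]
Summing over $S$ produces $2n_4$ and the remaining terms of~\eqref{eq:qG}.
\end{proof}

\subsection{Ordering pre-R matrices}
Given $A\in\symm_n$, let $G_t$ be the graph of pairs with $A_{ij}>t$. For a set $S$ of indices, let $\underline A_S$ be the smallest entry $A_{ij}$ with $i\neq j$ in $S$. We define
\[
q_A=\int_{-\infty}^{\infty}q_{G_t}\,dt,\qquad
c(A)=\sum_{|S|=2}\underline A_S+3\sum_{|S|=3}\underline A_S+2\sum_{|S|=4}\underline A_S .
\]
The integral is a nonnegative combination of fewer than $n^2$ forms~\eqref{eq:qG}. Hence $q_A$ is convex, and both $q_A$ and $c(A)$ can be computed in polynomial time without knowing any ordering of $A$.

\begin{theorem}\label{th:sos}
For every $A\in\symm_n$ and every configuration $x$, we have $F_A(x)=c(A)+q_A(x)$.
\end{theorem}
\begin{proof}
If $A\geq0$, integrate Proposition~\ref{prop:graph} for $G_t$ over $t\geq0$, noting that $S$ is a clique of $G_t$ iff $t<\underline A_S$. Adding a constant to all entries of $A$ leaves $q_A$ unchanged, and shifts $F_A(x)$ and $c(A)$ by the same amount, by Proposition~\ref{prop:graph} for the complete graph. This gives the general case.
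\end{proof}

It remains to find where $q_A$ vanishes.

\begin{lemma}\label{lem:ker}
An antisymmetric family $x$ of scalars or vectors satisfies $q_A(x)=0$ iff
\begin{equation}\label{eq:ker}
x_{li}=x_{lj}\quad\mbox{for all distinct $i,j,l$ such that }A_{ij}>\min\{A_{il},A_{jl}\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $2u^l_{ij}=x_{lj}-x_{li}$, and~\eqref{eq:qG} gives $q_A(x)\geq2(A_{ij}-\min\{A_{il},A_{jl}\})_+\|u^l_{ij}\|^2$, so~\eqref{eq:ker} is necessary. Conversely, assume~\eqref{eq:ker} and fix an edge $ij$ of some $G_t$. Then $u^l_{ij}=0$ for all $l\in O_{ij}$. If $k,l\in N_{ij}$ are not adjacent, then $l$ belongs to $O_{ik}$ and $O_{jk}$, so $x_{li}=x_{lk}=x_{lj}$ and $u^l_{ij}=0$. By symmetry $u^k_{ij}=0$, hence all terms in~\eqref{eq:qG} vanish.
\end{proof}

For $x=x^\pi$, condition~\eqref{eq:ker} says that $l$ is never between $i$ and $j$ when $A_{ij}>\min\{A_{il},A_{jl}\}$, which is Definition~\ref{def:r}. Together with Theorem~\ref{th:sos}, this proves the equivalence in full generality.

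\begin{theorem}\label{th:equiv}
For every $A\in\symm_n$ and $\pi\in\mathcal P$ we have $f_A(\pi)\geq c(A)$, with equality iff $\pi$ is an R-ordering of $A$. In particular, $A$ is pre-R iff the optimal value of~\eqref{eq:2sum} is $c(A)$, and in that case the solutions of 2-SUM are exactly the R-orderings of $A$.
\end{theorem}

The combinatorial statement also holds for other costs, which gives a converse to the theorem of \citet{Laur15}.

\begin{proposition}
Suppose $A$ is pre-R and $\varphi:\{1,\ldots,n-1\}\to\reals$ is strictly increasing. The minimizers of $\sum_{i<j}A_{ij}\varphi(|\pi(i)-\pi(j)|)$ are exactly the R-orderings of $A$.
\end{proposition}
\begin{proof}
Write $\varphi(d)=\epsilon d+\psi(d)$ with $\epsilon>0$ and $\psi$ nondecreasing. By \citep[Th.\,4]{Laur15}, every R-ordering minimizes the objective associated with a nondecreasing cost such as $\psi$. The objective associated with the cost $d$ is $\sum_{i<j}A_{ij}$ plus the sum, over all triples $S$, of the entry of $A$ on the two outer elements of $S$ in the order $\pi$. This entry is at least $\underline A_S$, with equality for all $S$ iff $\pi$ is an R-ordering.
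\end{proof}

\section{Convex relaxations}\label{s:relax}

We now derive two convex relaxations of~\eqref{eq:2sum} and show that they solve it on all pre-R matrices.

\subsection{SDP \& QP relaxations}
The function $F_A(x)$ is linear in the Gram matrix $X$ of the vectors $(x_{ij})_{i<j}$, and we also denote it by $F_A(X)$. Minimizing it over all configurations is the semidefinite program
\begin{equation}\label{eq:sdp}\tag{SDP}
\begin{array}{ll}
\mbox{minimize} & F_A(X)\\
\mbox{subject to} & X_{ij,ik}+X_{ik,jk}-X_{ij,jk}=1,\quad i<j<k,\\
& \diag(X)=\ones,\ X\succeq0,
\end{array}
\end{equation}
in the variable $X\in\symm_{n(n-1)/2}$. Its feasible points of rank one are the matrices $x^\pi(x^\pi)^T$, each of which determines $\pi$ up to reversal.

Theorem~\ref{th:sos} also gives a relaxation with no lifting. Let $H$ be a set of ordered pairs, where $(i,j)\in H$ records the prior knowledge that $i$ comes before $j$. This is a semi-supervised seriation problem in the sense of \citet{Foge13}, and we relax it as
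\begin{equation}\label{eq:qp}\tag{QP}
\begin{array}{ll}
\mbox{minimize} & c(A)+q_A(x)\\
\mbox{subject to} & |x_{ij}|\leq1,\ |x_{ij}+x_{jk}+x_{ki}|\leq1,\quad i,j,k\mbox{ distinct},\\
& x_{ij}=1,\quad (i,j)\in H,
\end{array}
\end{equation}
in the scalar variables $x_{ij}=-x_{ji}$. The feasible points with entries $\pm1$ are the permutations satisfying $H$, where the objective equals $f_A$. Without prior knowledge, taking $H=\{(1,2)\}$ simply chooses between an order and its reverse.

\subsection{Forcing classes}
To extract permutations from these programs when $A$ has ties, we need to describe the solutions of~\eqref{eq:ker}. Suppose in this subsection that $A$ is an R-matrix. We say that two pairs $\{l,i\}$ and $\{l,j\}$ are {\em linked} if $A_{ij}>\min\{A_{il},A_{jl}\}$. In that case $i$ and $j$ are on the same side of $l$. Writing pairs in increasing order, the links inside a triple $i<j<k$ are
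\[
(i,j)\sim(i,k)\ \mbox{ if }A_{jk}>A_{ik},\qquad (j,k)\sim(i,k)\ \mbox{ if }A_{ij}>A_{ik}.
\]
We call {\em classes} the connected components of this relation. Condition~\eqref{eq:ker} then says that $x_{ij}$, for $i<j$, takes a single value $x_C$ on each class $C$.

\begin{lemma}\label{lem:class}
Suppose $A$ is an R-matrix.
\begin{enumerate}
\item[(a)] If $(i,j)$ and $(i',j')$ are in the same class, so are $(\min\{i,a\},j)$ and $(\min\{i',a\},j')$, for every index $a$.
\item[(b)] If $i<j<k$ and the classes $C_1,C_2,C_3$ of $(i,j),(j,k),(i,k)$ are distinct, then $C_1=U\times V$, $C_2=V\times W$ and $C_3=U\times W$ for some sets $U,V,W$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), it is enough to consider one link, in a triple $i<j<k$. If $(i,j)\sim(i,k)$, then $A_{jk}>A_{ik}\geq A_{mk}$ for all $m\leq i$, so $(m,j)\sim(m,k)$. If $(j,k)\sim(i,k)$, the two images coincide when $a\leq i$. Otherwise they are $(m,k)$ and $(i,k)$ with $i<m\leq j$, and these are linked because $A_{im}\geq A_{ij}>A_{ik}$.

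For (b) we follow Gallai's argument. Let $\mathcal T$ be the set of triples $a<b<c$ with $(a,b)\in C_1$, $(b,c)\in C_2$ and $(a,c)\in C_3$. Take a triple of $\mathcal T$, name its elements $r,s,t$ in any order, and suppose that $\{s,t\}$ is linked to $\{s,t'\}$. Since the classes are distinct, $t'\neq r$ and $\{s,r\}$ is linked to neither of these two pairs. Hence $A_{rt}\leq A_{st}$ and $A_{rt'}\leq A_{st'}$, so
\[
A_{tt'}>\min\{A_{st},A_{st'}\}\geq\min\{A_{rt},A_{rt'}\},
\]
and $\{r,t\}$ is linked to $\{r,t'\}$. In particular $t$ and $t'$ are on the same side of $r$ and of $s$, and replacing $t$ by $t'$ gives another triple of $\mathcal T$. Following chains of links, any pair in a triple of $\mathcal T$ can thus be replaced by any pair of the same class, keeping the third element fixed.

Let $U,V,W$ be the three coordinate projections of $\mathcal T$. Every pair of $C_1$ extends to a triple of $\mathcal T$, so $C_1\subset U\times V$. If $(a,b,c)$ and $(a',b',c')$ are in $\mathcal T$ then so is $(a,b',c')$, hence $U\times V\subset C_1$. The same argument applies to $C_2$ and $C_3$.
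\end{proof}

To each class we attach the linear form $\ell_C(v)=\sum_{(i,j)\in C}(v_j-v_i)$ on $\reals^n$, which is nonzero since $\ell_C(g)>0$. The signs of these forms always define an order.

\begin{lemma}\label{lem:round}
Suppose $A$ is an R-matrix and $\ell_C(v)\neq0$ for all classes $C$. The family given by $x_C=\sign\ell_C(v)$ is equal to $x^\pi$ for some R-ordering $\pi$ of $A$.
\end{lemma}
\begin{proof}
This family satisfies~\eqref{eq:ker}, so we only need to rule out a directed triangle, i.e.~$x_{ij}=x_{jk}=-x_{ik}$ with $i<j<k$. In such a triangle, the class of $(i,k)$ differs from the other two. These two also differ from each other, since otherwise Lemma~\ref{lem:class}(a) with $a=i$ would put $(i,j)$ and $(i,k)$ in the same class. By Lemma~\ref{lem:class}(b), the numbers $x_{ij},x_{jk},x_{ik}$ are then the signs of $\bar v_V-\bar v_U$, $\bar v_W-\bar v_V$ and $\bar v_W-\bar v_U$, where $\bar v_U$ is the average of $v$ on $U$. The third difference is the sum of the first two, a contradiction.
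\end{proof}

\subsection{Exactness}
We can now state the main result of this section.

\begin{theorem}\label{th:exact}
Suppose $A\in\symm_n$ is pre-R.
\begin{enumerate}
\item[(a)] Problems~\eqref{eq:2sum} and~\eqref{eq:sdp} have the same optimal value $c(A)$.
\item[(b)] Problem~\eqref{eq:qp} has optimal value $c(A)$ iff some R-ordering satisfies $H$. In that case, let $\bar x$ be any optimal solution. The relation $\{(i,j):\bar x_{ij}=1\}$ is a strict partial order. If $r\in\mathcal P$ is any linear extension of it, the linear function $\sum_i n^{r(i)}p_i$ has a unique maximizer over the optimal set of~\eqref{eq:qp}. This maximizer is $x^\pi$ for an R-ordering $\pi$ satisfying $H$.
\item[(c)] If the R-ordering $\pi$ of $A$ is unique up to reversal, then $x^\pi(x^\pi)^T$ is the unique solution of~\eqref{eq:sdp}, and~\eqref{eq:qp} with $H=\{(1,2)\}$ has a unique solution, equal to $\pm x^\pi$.
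\end{enumerate}
\end{theorem}
\begin{proof}
Both programs are bounded below by $c(A)$, by Theorem~\ref{th:sos} and $q_A\geq0$, and any feasible R-ordering attains this value. This proves (a) and one implication in (b). Both programs are invariant under relabeling of the variables, so we now assume that $A$ is an R-matrix.

Suppose~\eqref{eq:qp} has value $c(A)$. Its optimal set then consists of the feasible points that are constant on classes. If $\bar x_{ij}=\bar x_{jk}=1$, the constraints force $\bar x_{ik}=1$, so the relation in (b) is a strict partial order. Let $v_i=n^{r(i)}$. Each $\ell_C$ is a nonzero form with integer coefficients of magnitude at most $n-1$, so the highest power of $n$ appearing in $\ell_C(v)$ dominates the other terms and $\ell_C(v)\neq0$. When $x$ is constant on classes,~\eqref{eq:p} gives $\sum_iv_ip_i=\frac12\sum_Cx_C\ell_C(v)$. Over $|x_C|\leq1$, this has the unique maximizer $x_C=\sign\ell_C(v)$, which is an R-ordering $x^\pi$ by Lemma~\ref{lem:round}. If $\bar x_C=\pm1$, all terms of $\ell_C(v)$ have the sign of $\bar x_C$, so $x_C=\bar x_C$. Hence $\pi$ satisfies $H$ and $x^\pi$ lies in the optimal set, which proves (b).

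For (c), by Lemma~\ref{lem:ker} it is enough to show that there is a single class. Let $C_0$ be the class of $(1,n)$ and suppose $C$ is another class. By Lemma~\ref{lem:class}(a) with $a=1$, the class $C$ cannot contain both a pair $(1,j)$ and a pair $(i,n)$. So $\ell_C$ has a zero coefficient on $v_1$ or on $v_n$, while $\ell_{C_0}$ has nonzero coefficients on both. The two forms are therefore independent, and take opposite signs at some $v$ where no class form vanishes. Lemma~\ref{lem:round} then gives an R-ordering other than the identity and its reverse, a contradiction.
\end{proof}

The optimal set in (b) is cut out by the linear equations~\eqref{eq:ker}, so breaking ties costs one linear program. On noiseless data these programs are of course slower than combinatorial seriation algorithms. Their interest is that they bound 2-SUM from below for every $A$, and we now show that~\eqref{eq:sdp} remains exact well outside the pre-R class.

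\section{Seriation \& 2-SUM with noise}\label{s:noise}

We now observe a shuffled copy of $A=R+E$, where $R$ is an R-matrix and $E\in\symm_n$ is noise. Since~\eqref{eq:sdp} is invariant under relabeling, we take the true order to be the identity in the analysis.

\begin{definition}\label{def:class}
Let $0<\beta\leq1\leq\Gamma$ and $n\geq8/\beta$. We call $\Rc(\beta)$ the set of R-matrices $R\in\symm_n$ such that the slopes
\[
\frac{R_{ij}-R_{ik}}{k-j}\quad\mbox{and}\quad\frac{R_{jk}-R_{ik}}{j-i},\qquad i<j<k,
\]
are at least one whenever $k-i\leq\beta n$. We call $\Rc(\beta,\Gamma)$ the subset where these slopes are also at most $\Gamma$, for all $i<j<k$.
\end{definition}

The lower bound of one only fixes the scale, so that the entries of $R\in\Rc(\beta,\Gamma)$ span a range of order $n$. No Toeplitz structure is assumed. After scaling, this class contains the bi-Lipschitz matrices of \citet{Issa24}. It also contains band matrices such as $(\beta n-|i-j|)_+$, which measures the overlap of equally spaced intervals.

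\subsection{Growth around the true order}
For a configuration $x$, we write $\Delta_A(x)=F_A(x)-f_A(\id)$, which is linear in $A$. If $R$ is an R-matrix, then $\Delta_R=q_R\geq0$ by Theorems~\ref{th:sos} and~\ref{th:equiv}. We measure the distance from $x$ to the true order by
\[
D(x)=\sum_{i<j}(j-i)\|y_{ij}\|^2,\qquad\mbox{where}\quad y_{ij}=x_{ij}-\alpha,\quad\alpha=\frac{\sum_{i<j}(j-i)x_{ij}}{\sum_{i<j}(j-i)} .
\]
Since $\sum_{i<j}(j-i)=2\|g\|^2$, we have $D(x)=2\|g\|^2(1-\|\alpha\|^2)$, and $D(x)=0$ iff $X=\ones\ones^T$. When $x=x^\pi$, equation~\eqref{eq:p} shows that $\alpha$ is Spearman's correlation between $\pi$ and the identity. The following two estimates are proved in the Appendix. The first shows that the objective grows in every direction.

\begin{proposition}\label{prop:growth}
There is a constant $\kappa\in(0,1]$, depending only on $\beta$, such that $\Delta_R(x)\geq\kappa n^2D(x)$ for all $R\in\Rc(\beta)$ and all configurations $x$.
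\end{proposition}

The second gives the exact rate of growth for local changes. Exchanging $m$ and $m+1$ in the identity increases $f_A$ by
\begin{equation}\label{eq:swap}
s_m(A)=\sum_{i\neq m,m+1}(2m+1-2i)(A_{im}-A_{i,m+1}),
\end{equation}
and we write $S_{kl}(A)=\sum_{m=k}^{l-1}s_m(A)$. For $R\in\Rc(\beta,\Gamma)$ we have
\begin{equation}\label{eq:sbounds}
3\kappa n^2\leq s_m(R)\leq\Gamma n^2 .
\end{equation}
Indeed, an adjacent transposition has $D=4-2/\|g\|^2\geq3$, and $\sum_i|2m+1-2i|=m^2+(n-m)^2\leq n^2$.

\begin{proposition}\label{prop:sharp}
For all $R\in\Rc(\beta,\Gamma)$, $\tau\in(0,1]$ and all configurations $x$,
\[
\Delta_R(x)\geq\frac14\sum_{0<l-k\leq\tau n}S_{kl}(R)\|y_{kl}\|^2-10\,\Gamma\sqrt\tau\,n^2D(x).
\]
\end{proposition}

\subsection{Deterministic perturbations}
The noise acts almost diagonally on the variables $y_{kl}$.

\begin{lemma}\label{lem:noise}
Let $E\in\symm_n$ and $h=L_Eg$. Every configuration $x$ satisfies
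\[
\Delta_E(x)\geq-\frac12\sum_{k<l}(h_l-h_k)\|y_{kl}\|^2-\frac12\|L_E\|\,D(x).
\]
\end{lemma}
\begin{proof}
Write $p_i=g_i\alpha+\delta_i$. By~\eqref{eq:p}, we have $g^Th=\frac12\sum_{k<l}(h_l-h_k)$ and $\sum_ih_i\delta_i=\frac12\sum_{k<l}(h_l-h_k)y_{kl}$. Because $x_{kl}$ is a unit vector, $2\langle\alpha,y_{kl}\rangle=1-\|\alpha\|^2-\|y_{kl}\|^2$. Using $f_E(\id)=g^Th$, we get
\begin{align*}
\Delta_E(x)&=(\|\alpha\|^2-1)g^Th+2\Big\langle\alpha,\sum_ih_i\delta_i\Big\rangle+\sum_{i,j}(L_E)_{ij}\langle\delta_i,\delta_j\rangle\\
&=-\frac12\sum_{k<l}(h_l-h_k)\|y_{kl}\|^2+\sum_{i,j}(L_E)_{ij}\langle\delta_i,\delta_j\rangle .
\end{align*}
In the special case $E=\ones\ones^T$ we have $\Delta_E=0$ and $h=ng$. Since $\sum_i\delta_i=0$, the identity then reads $\sum_i\|\delta_i\|^2=D(x)/2$. For general $E$, the last sum is therefore at least $-\|L_E\|D(x)/2$.
\end{proof}

We now show that local optimality with a margin implies global optimality, for 2-SUM and for its relaxation.

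\begin{theorem}\label{th:local}
For all $\beta,\Gamma$ there is a constant $\eta_0>0$ with the following property. Let $\epsilon\in(0,1]$ and $A=R+E$, where $R\in\Rc(\beta,\Gamma)$ and $E\in\symm_n$, and suppose that
\[
\max_i\sum_{j\neq i}|E_{ij}|\leq\eta_0\epsilon^3n^2
\qquad\mbox{and}\qquad
s_m(A)\geq\epsilon n^2,\quad m=1,\ldots,n-1 .
\]
Then $\Delta_A(x)\geq\frac{\epsilon\kappa}{2\Gamma}n^2D(x)$ for every configuration $x$. In particular, the identity and its reverse are the only solutions of 2-SUM, and $X=\ones\ones^T$ is the unique solution of~\eqref{eq:sdp}. These conclusions still hold after adding any R-matrix to $A$.
\end{theorem}
\begin{proof}
Set $\theta=\epsilon/\Gamma$, $\tau=(\theta\kappa/(40\Gamma))^2$ and $\eta=\theta\kappa\tau/12$, which is of the form $\eta_0\epsilon^3$. The assumption on $E$ gives $\|L_E\|\leq2\eta n^2$ and $\|h\|_\infty\leq\eta n^3$, where $h=L_Eg$.

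Let $d=e_m-e_{m+1}$ be the difference of two consecutive basis vectors. We have
\[
s_m(E)=(g+d)^TL_E(g+d)-g^TL_Eg=-2(h_{m+1}-h_m)+d^TL_Ed,
\]
and summing over $m$ gives $-2(h_l-h_k)\geq S_{kl}(E)-2\|L_E\|(l-k)$. We use this bound in Lemma~\ref{lem:noise} when $l-k\leq\tau n$. For the other pairs we use $|h_l-h_k|\leq2\|h\|_\infty(l-k)/(\tau n)$. This yields
\[
\Delta_E(x)\geq\frac14\sum_{0<l-k\leq\tau n}S_{kl}(E)\|y_{kl}\|^2-\Big(\|L_E\|+\frac{\|h\|_\infty}{\tau n}\Big)D(x),
\]
where the last bracket is at most $3\eta n^2/\tau$. Now bound $\theta\Delta_R$ by Proposition~\ref{prop:growth} and $(1-\theta)\Delta_R$ by Proposition~\ref{prop:sharp}, to get
\[
\Delta_A(x)\geq\frac14\sum_{0<l-k\leq\tau n}\big(S_{kl}(A)-\theta S_{kl}(R)\big)\|y_{kl}\|^2+\Big(\theta\kappa-10\Gamma\sqrt\tau-\frac{3\eta}{\tau}\Big)n^2D(x).
\]
The sum is nonnegative because $s_m(A)\geq\epsilon n^2\geq\theta s_m(R)$ by~\eqref{eq:sbounds}, and the last bracket equals $\theta\kappa/2$. Finally, adding an R-matrix $R'$ to $A$ increases $\Delta_A$ by $\Delta_{R'}\geq0$.
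\end{proof}

The condition on $E$ allows errors of size $\eta_0\epsilon^3n$ in every entry, which is a constant fraction of the range of $R$. By contrast, an error larger than $\Gamma$ in a single entry can break the Robinson inequalities. The condition on $s_m(A)$ is necessary up to its margin, since the conclusion forces $s_m(A)>0$. When it fails, solutions still stay close to the true order.

\begin{proposition}
Let $A=R+E$ with $R\in\Rc(\beta)$ and $E\in\symm_n$. Every solution of 2-SUM or of~\eqref{eq:sdp} satisfies $1-\|\alpha\|^2\leq16\|L_E\|^2/(\kappa n^2)^2$.
\end{proposition}
\begin{proof}
We can assume $\|L_E\|\leq\kappa n^2$. Let $Y_k$ be the sum of $\|y_e\|^2$ over the pairs $e$ containing $k$. Such a solution has $\Delta_A(x)\leq0$, so Proposition~\ref{prop:growth} and Lemma~\ref{lem:noise} give $\kappa n^2D\leq\sum_k|h_k|Y_k$. Since $\|y_e\|\leq2$, the pairs of length $d$ contribute some $Y_{k,d}\leq8$ to $Y_k$. Hence
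\[
Y_k^2\leq2\sum_dY_{k,d}\sum_{d'\leq d}Y_{k,d'}\leq16\sum_dd\,Y_{k,d},
\]
and $\sum_kY_k^2\leq32D$. By Cauchy--Schwarz, $\kappa n^2D\leq\|L_E\|\|g\|\sqrt{32D}$, and we conclude using $D=2\|g\|^2(1-\|\alpha\|^2)$.
\end{proof}

\subsection{Gaussian noise}
Suppose now that $A=R+\sigma Z$, where $Z\in\symm_n$ has independent standard normal entries above the diagonal. By~\eqref{eq:swap}, $s_m(Z)$ is centered normal with variance $\nu_m=2\sum_{i\neq m,m+1}(2m+1-2i)^2$, which is of order $n^3$ uniformly in $m$. We define $\sigma_\star=\sigma_\star(R)$ as the unique positive solution of
\begin{equation}\label{eq:star}
\sum_{m=1}^{n-1}\exp\Big(-\frac{s_m(R)^2}{2\sigma_\star^2\,\nu_m}\Big)=1 .
\end{equation}

\begin{theorem}\label{th:gauss}
Fix $\beta,\Gamma$ and $\epsilon\in(0,1)$. Uniformly over $R\in\Rc(\beta,\Gamma)$, the threshold $\sigma_\star$ is of order $\sqrt{n/\log n}$, and the following hold with probability tending to one as $n\to\infty$.
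\begin{enumerate}
\item[(a)] If $\sigma\leq(1-\epsilon)\sigma_\star$, the true order and its reverse are the only solutions of 2-SUM, and the corresponding matrix of rank one is the unique solution of~\eqref{eq:sdp}. This remains true after adding to $A$ any R-matrix, even one that depends on $Z$.
\item[(b)] If $\sigma\geq(1+\epsilon)\sigma_\star$, the true order does not solve 2-SUM.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t_m=s_m(R)/(\sigma_\star\sqrt{\nu_m})$. These numbers are within constant factors of each other by~\eqref{eq:sbounds}, and~\eqref{eq:star} gives $\min_mt_m^2\leq2\log(n-1)\leq\max_mt_m^2$. So every $t_m$ is of order $\sqrt{\log n}$, and $\sigma_\star$ is of order $\sqrt{n/\log n}$.

For (a), let $\rho=(1-\epsilon/2)/(1-\epsilon)>1$. By~\eqref{eq:star}, the probability that $s_m(A)<\epsilon s_m(R)/2$ for some $m$ is at most
\[
\sum_me^{-\rho^2t_m^2/2}\leq\max_me^{-(\rho^2-1)t_m^2/2}\longrightarrow0 .
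\]
Outside this event, $s_m(A)\geq\epsilon\kappa n^2$ for all $m$. With probability tending to one we also have $\max_{i<j}|Z_{ij}|\leq3\sqrt{\log n}$, so the absolute row sums of $\sigma Z$ are $O(n^{3/2})$. Theorem~\ref{th:local} then applies with margin $\epsilon\kappa$, for $n$ large enough.

For (b), let $I$ be the set of even or of odd indices, chosen so that $\sum_{m\in I}e^{-t_m^2/2}\geq1/2$. For distinct $m,m'\in I$, the variables $s_m(Z)$ and $s_{m'}(Z)$ share only the four entries $Z_{m+a,m'+b}$ with $a,b\in\{0,1\}$. Their covariance is
\[
\sum_{a,b\in\{0,1\}}(-1)^{a+b}\big(2m+1-2(m'+b)\big)\big(2m'+1-2(m+a)\big)=2\cdot2=4 .
\]
The family $(s_m(Z))_{m\in I}$ thus has the same law as $(2\zeta+\sqrt{\nu_m-4}\,\zeta_m)_{m\in I}$, with $\zeta$ and the $\zeta_m$ independent standard normal variables. For large $n$, on the event $|\zeta|\leq n$, we get $s_m(A)<0$ as soon as $\zeta_m<-t_m/(1+\epsilon/2)$. The standard normal tail at $t\geq1$ is at least $e^{-t^2/2}/(6t)$, so this last event has probability at least $n^{c}e^{-t_m^2/2}$ for some constant $c>0$ and large $n$. These events are independent, and the probability that none of them occurs is at most $\exp(-n^c/2)$. Hence, with probability tending to one, some adjacent transposition improves on the true order.
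\end{proof}

For example, $R_{ij}=-|i-j|$ gives $s_m(R)=m^2+(n-m)^2-2$ and $\nu_m\sim\frac83(m^3+(n-m)^3)$. With $z=m(n-m)/n^2$, we get $s_m(R)^2/\nu_m\sim\frac{3n}{8}(1-2z)^2/(1-3z)$. This has minimum $n/3$ at $z=1/6$, and is within any fixed factor above that minimum for a positive fraction of the indices $m$. Hence $\sigma_\star\sim\sqrt{n/(6\log n)}$. At such noise levels, each Robinson inequality between neighboring entries of $A$ fails with probability tending to $1/2$, yet below $\sigma_\star$ the relaxation still solves 2-SUM and returns the true order.

\section{Appendix}

We prove Propositions~\ref{prop:growth} and~\ref{prop:sharp} by keeping some of the squares in $q_R$. We have not tried to optimize the constants.

\subsection{Squares on triples \& quadruples}
Let $R$ be an R-matrix. For $i<j<k<l$, set $a=R_{ik}-R_{il}$, $a'=R_{jl}-R_{il}$ and $\bar a=\min\{a,a'\}\geq0$, and define
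\begin{align*}
T_{ijkl}={}&a\big(\|u^l_{ij}\|^2+\|u^l_{ik}\|^2\big)+a'\big(\|u^i_{kl}\|^2+\|u^i_{jl}\|^2\big)\\
&+(a-\bar a)\|u^l_{jk}\|^2+(a'-\bar a)\|u^i_{jk}\|^2+\bar a\,\|u^l_{jk}-u^i_{jk}\|^2 .
\end{align*}

\begin{lemma}\label{lem:T}
For every R-matrix $R$ and every configuration $x$,
\[
\Delta_R(x)\geq2\sum_{i<m<l}\Big((R_{im}-R_{il})\|u^l_{im}\|^2+(R_{ml}-R_{il})\|u^i_{ml}\|^2\Big)+\sum_{i<j<k<l}T_{ijkl}.
\]
\end{lemma}
\begin{proof}
We have $\Delta_R=\int q_{G_t}dt$. Drop the first square in~\eqref{eq:qG}. The constant two in the second term integrates to the sum over triples. Each remaining square is indexed by an edge and two further vertices, and we collect those on $\{i,j,k,l\}$. When $R_{il}\leq t<R_{ik}$, the set $\{i,j,k\}$ is a triangle and $l\in O_{ij}\cap O_{ik}$, which gives $\|u^l_{ij}\|^2+\|u^l_{ik}\|^2$. When $R_{jl}\leq t<R_{ik}$, an interval of length $a-\bar a$, we also have $l\in O_{jk}$, which gives $\|u^l_{jk}\|^2$. The terms with coefficients $a'$ and $a'-\bar a$ are symmetric. When $R_{il}\leq t<\min\{R_{ik},R_{jl}\}$, the vertices $i,l$ are nonadjacent elements of $N_{jk}$, which gives the last square.
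\end{proof}

Note that for $i<m<l$ we have
\begin{equation}\label{eq:uy}
2u^l_{im}=x_{il}-x_{ml}=y_{il}-y_{ml},\qquad 2u^i_{ml}=x_{il}-x_{im}=y_{il}-y_{im}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:growth}}
Write $\Delta=\Delta_R(x)$ and $b=\lfloor\beta n/8\rfloor\geq\beta n/16$. For a pair $e=(i,j)$ with $i<j$, let $x_e=x_{ij}$ and $w_e=j-i$. The letter $K$ denotes constants depending only on $\beta$. For $i<m<l$, the triple terms of Lemma~\ref{lem:T} and the first line of $T$ give $\|u^l_{im}\|^2$ the coefficient
\begin{equation}\label{eq:omega}
\omega_{iml}=(m-i+1)(R_{im}-R_{il})+\sum_{m<k<l}(R_{ik}-R_{il}),
\end{equation}
and give $\|u^i_{ml}\|^2$ the symmetric coefficient. We first prove a Poincar\'e inequality on a window of indices, then glue the windows, then reach longer pairs.

\subsubsection*{One window}
Let $W$ be a set of $8b$ consecutive indices. For $i<m<l$ in $W$, the lower bound on slopes gives
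\[
\omega_{iml}\geq(l-m)\Big(m-i+1+\frac{l-m-1}{2}\Big)\geq\frac{(l-m)(l-i)}{2}.
\]
With the symmetric bound and~\eqref{eq:uy}, we get
\[
8\Delta\geq\sum_{i<m<l\ \mathrm{in}\ W}\Big(w_{il}w_{ml}\|x_{il}-x_{ml}\|^2+w_{il}w_{im}\|x_{il}-x_{im}\|^2\Big).
\]
Lemma~\ref{lem:rel}(b) reads $\|x_{im}-x_{ml}\|^2=\|x_{il}-x_{ml}\|^2+\|x_{il}-x_{im}\|^2$, so each summand is also at least $w_{im}w_{ml}\|x_{im}-x_{ml}\|^2$. Hence $16\Delta$ is at least the sum of $w_ew_{e'}\|x_e-x_{e'}\|^2$ over all sets $\{e,e'\}$ of two pairs in $W$ sharing an index.

For $r\in W$, let $d_r=\sum_{e\ni r}w_e\geq16b^2$ and $\mu_r=\sum_{e\ni r}w_ex_e/d_r$, where $e$ ranges over pairs in $W$. The previous sum equals $\sum_rd_r\sum_{e\ni r}w_e\|x_e-\mu_r\|^2$. By the parallelogram law,
\begin{equation}\label{eq:para}
\frac{\Delta}{b^2}\geq\sum_{e=(r,s)}w_e\Big(2\Big\|x_e-\frac{\mu_r+\mu_s}{2}\Big\|^2+\frac12\|\mu_r-\mu_s\|^2\Big).
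\end{equation}
Let $\mu_W$ be the unweighted average of the $\mu_r$ and let $z_r=\mu_r-\mu_W$. Since $\sum_rz_r=0$, we have
\[
\sum_{r<s}(s-r)\langle z_r,z_s\rangle=\sum_t\Big\langle\sum_{r\leq t}z_r,\sum_{s>t}z_s\Big\rangle=-\sum_t\Big\|\sum_{r\leq t}z_r\Big\|^2\leq0 .
\]
Inequality~\eqref{eq:para} therefore remains true with $\|z_r+z_s\|^2$ in place of $\|\mu_r-\mu_s\|^2=\|z_r-z_s\|^2$. After this change the bracket is at least $\|x_e-\mu_W\|^2$, so
\begin{equation}\label{eq:window}
\sum_{e\subset W}w_e\|x_e-\mu_W\|^2\leq\Delta/b^2 .
\end{equation}

\subsubsection*{Gluing windows}
Cover $\{1,\ldots,n\}$ by windows starting at $1,4b+1,8b+1,\ldots$, the last one being moved left so that it ends at $n$. There are at most $K$ of them, and every pair of length at most $4b$ lies in one. Two consecutive windows $W,W'$ share at least $4b$ indices, whose pairs have total weight at least $10b^3$. By~\eqref{eq:window}, $\|\mu_W-\mu_{W'}\|^2\leq\Delta/b^5$. Let $\mu$ be the vector $\mu_W$ of the first window, and set
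\[
V_t=\sum_{w_e\leq tb}w_e\|x_e-\mu\|^2 .
\]
Each window has total weight at most $(8b)^3$, so~\eqref{eq:window} and the triangle inequality give $V_4\leq K\Delta/n^2$.

\subsubsection*{Longer pairs}
Let $t\geq4$ and $tb<l-i\leq(t+1)b$. Each of the $b$ indices $m$ with $b\leq m-i<2b$ satisfies $2b<l-m\leq tb$ and $R_{im}-R_{il}\geq R_{im}-R_{i,i+4b}\geq2b$. So $\omega_{iml}\geq2b^2$ by~\eqref{eq:omega}, and the sum of $\|x_{il}-x_{ml}\|^2$ over all these triples is at most $2\Delta/b^2$. Each pair $(m,l)$ occurs in at most $b$ of them and has weight above $2b$, so the sum of $\|x_{ml}-\mu\|^2$ is at most $V_t/2$. Averaging $\|x_{il}-\mu\|^2\leq2\|x_{il}-x_{ml}\|^2+2\|x_{ml}-\mu\|^2$ over $m$ and using $w_{il}\leq n$, we get
\[
V_{t+1}\leq V_t+\frac{2n}{b}\Big(\frac{2\Delta}{b^2}+\frac{V_t}{2}\Big)\leq K\Big(V_t+\frac{\Delta}{n^2}\Big).
\]
All pairs are covered after at most $16/\beta$ steps. Since $\alpha$ minimizes $\sum_ew_e\|x_e-\mu\|^2$ over $\mu$, we conclude that $D(x)\leq K\Delta/n^2$. \qed

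\subsection{Proof of Proposition~\ref{prop:sharp}}
Call a pair {\em short} if its length is at most $\tau n$, and {\em long} otherwise. We can assume $\tau n\geq1$, since otherwise the claim follows from $\Delta_R\geq0$. Let $\lambda=\sqrt\tau$. In Lemma~\ref{lem:T}, we keep only the terms $T_{ijkl}$ such that $(j,k)$ is long and exactly one of $(i,j)$ and $(k,l)$ is short. Such a quadruple has one short pair and five long ones, and we write $\Sigma_{ijkl}$ for the sum of $\|y_e\|^2$ over the long ones.

Suppose that $(k,l)$ is the short pair, the other case being symmetric. We have
\[
T_{ijkl}\geq a\|u^l_{ik}\|^2+(a-\bar a)\|u^l_{jk}\|^2+\bar a\|u^l_{jk}-u^i_{jk}\|^2,
\]
with weights adding up to $2a$. By~\eqref{eq:uy}, each of these three vectors has the form $-(y_{kl}+z)/2$, where $z$ is a signed sum of at most three vectors $y_e$ on distinct long pairs, so $\|z\|^2\leq3\Sigma_{ijkl}$. Using $\|y+z\|^2\geq(1-\lambda)\|y\|^2-\|z\|^2/\lambda$ and $a\leq\Gamma\tau n$, we obtain
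\begin{equation}\label{eq:Tlow}
T_{ijkl}\geq\frac{1-\lambda}{2}(R_{ik}-R_{il})\|y_{kl}\|^2-\frac{3\Gamma\tau n}{2\lambda}\,\Sigma_{ijkl}.
\end{equation}

We first sum the negative terms. A given long pair lies in at most $\tau n^2$ retained quadruples whose short pair is disjoint from it, and in at most $4\tau n^2$ whose short pair meets it. The sum of $\|y_e\|^2$ over all long pairs is at most $D/(\tau n)$. The negative terms in~\eqref{eq:Tlow} and in its mirror image thus have total magnitude at most
\[
\frac{3\Gamma\tau n}{2\lambda}\cdot5\tau n^2\cdot\frac{D}{\tau n}=\frac{15}{2}\,\Gamma\sqrt\tau\,n^2D .
\]

We now sum the positive terms. Fix a short pair $(k,l)$ and an index $i\notin[k,l]$, at distance $d_i$ from this interval. Let $J_i$ be the number of indices $j$ between $i$ and the interval that are at distance more than $\tau n$ from both, so that $J_i\geq d_i-1-2\tau n\geq d_i-3\tau n$. Each such $j$ gives a retained quadruple. The total coefficient of $\|y_{kl}\|^2$ is therefore $(1-\lambda)M_{kl}/4$, where
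\[
M_{kl}=\sum_{i\notin[k,l]}2J_i\,|R_{ik}-R_{il}|=\sum_{m=k}^{l-1}\sum_{i\notin[k,l]}2J_i\,|R_{im}-R_{i,m+1}| .
\]
The second equality holds because row $i$ of $R$ is monotone on $[k,l]$. We compare this with~\eqref{eq:swap}. For $k\leq m<l$, we have $|2m+1-2i|\leq2d_i+2\tau n\leq2J_i+8\tau n$ if $i\notin[k,l]$, and $|2m+1-2i|\leq2\tau n$ if $i\in[k,l]$. Since $|R_{im}-R_{i,m+1}|\leq\Gamma$ for $i\neq m,m+1$, it follows that
\[
S_{kl}(R)\leq M_{kl}+8\Gamma\tau n^2(l-k).
\]
We also have $S_{kl}(R)\leq\Gamma n^2(l-k)$ by~\eqref{eq:sbounds}, so $(1-\lambda)M_{kl}\geq S_{kl}(R)-9\Gamma\sqrt\tau\,n^2(l-k)$. Summing over short pairs and subtracting the negative terms gives the result, because $9/4+15/2\leq10$. \qed

\end{document}
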